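\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}

\begin{document}

\title{Exposure Bias in Reverse Markov Engression:\\ A Counterexample and the Sharp Cost of Restoring the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reverse Markov Engression trains each transition on the forward process, but at sampling time feeds it the output of another network. Huang, Xu and Zhu (2026) state that this costs nothing in the Energy-Distance rate. We give an example, satisfying their conditions, in which some exact empirical risk minimizers make the sampler inconsistent. We then determine what stepwise errors of size $\delta$ do guarantee when the forward process is a reflected diffusion on $[0,1]^q$ with a fixed number $S\ge2$ of steps. We consider all samplers that draw from the learned transitions in order, select one draw at each step, and are judged at every level of the chain. For every budget of extra draws, we find the optimal worst-case error up to constants. With one draw per step, the error is of order $\delta$ if and only if $q\le2$ or $(q,S)=(3,2)$. Otherwise it is $\delta$ to an explicit smaller power, which tends to $4/(q+2)$ as $S$ grows. A jitter-and-reject sampler restores the order $\delta$ with $1+o(1)$ expected draws per step, without smoothness assumptions on the networks or the target.
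\end{abstract}

\section{Introduction}

Many generative models produce a sample through a sequence of learned transitions. Each transition is fitted on real intermediate states and is later applied to synthetic ones. This mismatch is known as exposure bias. It has been studied in imitation learning \citep{ross2010}, sequence prediction \citep{bengio2015} and diffusion models \citep{ho2022,ning2023}, where the usual remedies change the training procedure.

Engression \citep{shen2025e} fits a conditional generator by the energy score, and Reverse Markov Engression \citep{shen2025r} uses it to learn every reverse transition of a forward process. Finite-sample bounds for a single step have been obtained by \citet{huang2026}, \citet{chen2026}, \citet{chai2026} and \citet{tan2026}. For the whole chain, Theorem~2 of \citet{huang2026} states that the final Energy Distance converges at the rate of the hardest step. It is based on a chain rule that assumes stability of the \emph{true} transitions, and it places no such requirement on the learned ones.

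The question of how far such a chain rule can go is known to be delicate for diffusion models. For stochastic samplers, an $L^2$ score error controls the Kullback--Leibler divergence of the whole path, which absorbs exposure bias \citep{chen2023a}; see \citet{giapitzakis2026} for recent work beyond path-space analyses. For deterministic samplers, \citet{li2024} show that an $L^2$ score error does not control total variation, because it permits the trajectory to be rounded to a lattice. \citet{chen2023b} obtain total variation bounds by inserting Langevin correctors. An Engression network is an implicit sampler, and its error is measured in a weak metric. Rounding is therefore available to it at almost no cost. Our lower bound uses this rounding idea, and shows that the \emph{next} network can turn the rounding into a large error in the weak metric itself.

A sharp theory has to overcome two difficulties. First, a sampler can protect itself by perturbing its states in arbitrary, history-dependent ways, and a lower bound must cover all of them. Second, errors reinforce one another. Coarse rounding at one step confines the chain to a set of small training probability, on which the next step can afford still coarser rounding.

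This paper makes three contributions.

First, we show that Theorem~2 of \citet{huang2026} does not hold for all empirical risk minimizers. In our example the true generators are polynomials, and the transition that ruins the sample has zero empirical risk and zero population risk.

Second, for a reflected diffusion, we determine the best worst-case error that a stepwise sampler can guarantee over all levels of the chain. The answer is a function of the stepwise error and of the expected number of extra network calls, and it is sharp up to constants. It exhibits a critical response dimension, beyond which no sampler with one call per step satisfies a linear chain rule.

Finally, we give a sampler that attains this bound. It adds a small noise to the current state and removes the resulting bias by rejection. It needs no retraining, and for the reflected diffusion it yields a valid linear chain rule for arbitrary learned transitions.

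\section{Reverse Markov Framework and Stepwise Errors}

For laws $P,Q$ on $\mathbb R^q$, the Energy Distance is defined by
\[
\D^2(P,Q)=2\E|Y-Z|-\E|Y-Y'|-\E|Z-Z'|,
\]
where $Y,Y'\sim P$ and $Z,Z'\sim Q$ are independent. Let $X$ be a covariate and let $Y^0=Y,Y^1,\dots,Y^S$ be the forward process. Write $P_s(\cdot\mid x)$ for the law of $Y^s$ given $X=x$, and $K_s(\cdot\mid x,y)$ for the law of $Y^{s-1}$ given $(X,Y^s)=(x,y)$. The reference law $P_S$ is known.

At step $s$, Engression chooses a generator $\hat g_{(s)}$ in a class $\mathcal G_s$ by minimizing
\[
\hat{\mathcal L}_s(g)=\frac1n\sum_{i=1}^n\Big\{\frac1m\sum_{j=1}^m|Y_i^{s-1}-g_{ij}|-\frac1{2m(m-1)}\sum_{j\ne j'}|g_{ij}-g_{ij'}|\Big\},
\qquad g_{ij}=g(X_i,Y_i^s,\varepsilon_{ij}),
\]
where the $\varepsilon_{ij}$ are independent noise variables. The learned transition $\hat K_s(\cdot\mid x,y)$ is the law of $\hat g_{(s)}(x,y,\varepsilon)$. We define the stepwise errors by
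\[
\delta_s(x)^2=\int\D^2\{\hat K_s(\cdot\mid x,y),K_s(\cdot\mid x,y)\}\,P_s(dy\mid x),
\qquad \delta_s^2=\E\,\delta_s(X)^2 .
\]
Thus $\delta_s^2$ is twice the population excess risk of step $s$, the quantity that single-step theory controls.

The \emph{plain sampler} draws $\tilde Y^S\sim P_S$ and then $\tilde Y^{s-1}\sim\hat K_s(\cdot\mid x,\tilde Y^s)$ for $s=S,\dots,1$. If $\hat P_s$ denotes the law of $\tilde Y^s$, then
\begin{equation}\label{split}
\hat P_{s-1}-P_{s-1}=(\hat P_s-P_s)K_s+\hat P_s(\hat K_s-K_s).
\end{equation}
Stability of $K_s$, which is Condition~7 of \citet{huang2026}, controls the first term. The second term integrates the error of $\hat K_s$ against $\hat P_s$, whereas $\delta_s$ integrates it against $P_s$.

\section{Samplers and Theoretical Results}

\subsection{Inconsistency of the plain sampler}

Take $S=2$ and scalar covariate, response and noise. Let $X$ and $Y^2$ be independent and uniform on $[0,1]$, let the noise be uniform on $[-1/2,1/2]$, and put
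\begin{equation}\label{example}
Y^0=Y^1=X^2 .
\end{equation}
The true generators are $g^*_{(2)}(x,y,\varepsilon)=x^2$ and $g^*_{(1)}(x,y,\varepsilon)=y$. Write $\mathrm{NN}(W,H)$ for the ReLU networks with $H$ hidden layers and width at most $W$ that map the input domain into $[0,1]$.

\begin{theorem}\label{thm:example}
Consider \eqref{example}. Let $W\ge30$, $H\ge1$, $\mathcal G_2=\mathrm{NN}(W,H)$, and let $\mathcal G_1$ be a class of networks containing $\mathrm{NN}(W,4H+6)$. There is a $\hat g_{(1)}\in\mathcal G_1$ that has $\delta_1=0$ and minimizes $\hat{\mathcal L}_1$ almost surely, for all $n\ge1$ and $m\ge2$, such that for every $\hat g_{(2)}\in\mathcal G_2$ the plain sampler satisfies
\[
\E_X\,\D\{\hat P_0(\cdot\mid X),P_0(\cdot\mid X)\}\ge1/6 .
\]
\end{theorem}

\begin{remark}
The example satisfies the boundedness and smoothness Conditions~4 and~5 of \citet{huang2026}. It satisfies their Condition~7 because one transition ignores $y$ and the other is the identity. Their Condition~6 on the architecture is met by taking equal widths and $\bar H_1$ a fixed multiple of $\bar H_2$, with any rate of growth in $n$. Hence their Theorem~2 fails unless the choice among minimizers is restricted. This does not affect their single-step theorem.
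\end{remark}

\begin{remark}\label{rem:none}
Without an assumption on the forward process, no sampler that sees only the networks can help. Let $Y^1=\eta Y^0$, $\hat g_{(2)}=0$ and $\hat g_{(1)}=\min(y/\eta,1)$. These networks have stepwise errors at most $(2\eta)^{1/2}$ both for the target $Y^0\equiv0$ and for the target $Y^0\equiv1$, and $\eta$ can be arbitrarily small.
\end{remark}

\subsection{Sharp error propagation for a reflected diffusion}

We now turn to a nondegenerate forward process. To retain the compact support assumed by \citet{huang2026}, we use a reflected diffusion \citep{lou2023}. Let $\I=[0,1]^q$, let $U$ be the uniform law on $\I$, and let $\varphi_t$ be the centred Gaussian density with variance $t$ per coordinate. Reflected Brownian motion on $\I$ has transition density
\[
h_t(y,z)=\prod_{j=1}^q\sum_{l\in\mathbb Z}\{\varphi_t(y_j-z_j+2l)+\varphi_t(y_j+z_j+2l)\}.
\]

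\begin{condition}\label{cond:forward}
The integer $S\ge2$ and the times $t_1,\dots,t_{S-1}>0$ are fixed. The target $P_0(\cdot\mid x)$ is any law on $\I$. For $1\le s<S$, the state $Y^s$ is drawn from $h_{t_s}(Y^{s-1},\cdot)$. The last state $Y^S\sim U$ is independent of everything else. The learned transitions are arbitrary Markov kernels into $\I$.
\end{condition}

\begin{condition}\label{cond:sampler}
Given $x$, the sampler treats the steps $s=S,\dots,1$ in order. At step $s$ it makes one or more \emph{calls}. In a call it chooses a query point $V\in\I$ and receives a fresh draw from $\hat K_s(\cdot\mid x,V)$. It ends the step by selecting one of the draws of that step as $\tilde Y^{s-1}$. All queries, stopping decisions and selections may be randomized functions of $x$ and of the whole transcript so far. These rules may depend on the times $t_s$ and on a bound for the stepwise errors, but not on the target, the law of $X$ or the learned transitions.
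\end{condition}

A sampler has \emph{overhead} at most $\omega$ if, for all learned transitions and every transcript ending with the first draw of a step, the expected number of further calls in that step is at most $\omega$. Overhead zero means one call per step, with arbitrary processing between calls. Let $\hat P_s(\cdot\mid x)$ again be the law of $\tilde Y^s$, and define
\[
\mathcal E(\delta,\omega)=\inf\ \sup\ \max_{0\le s<S}\E_X\,\D\{\hat P_s(\cdot\mid X),P_s(\cdot\mid X)\}.
\]
The infimum is over samplers with overhead at most $\omega$. The supremum is over laws of $X$, targets, and learned transitions with $\max_s\delta_s\le\delta$. Put
\begin{equation}\label{exponents}
A=\sum_{i=0}^{S-1}\Big(\frac q{q+1}\Big)^i,\qquad
\nu=\frac{(q+1)(A-1)}2,\qquad
\gamma=\min(A,2),\qquad
b=\frac{\gamma\nu}{2A}.
\end{equation}
From now on, $c$, $C$ and the constants in $\asymp$ depend only on $q$, $S$ and $t_1,\dots,t_{S-1}$, unless stated otherwise.

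\begin{theorem}\label{thm:sharp}
Suppose Conditions~\ref{cond:forward} and~\ref{cond:sampler} hold. For all $0<\delta\le1$ and $0\le\omega\le1$,
\[
\mathcal E(\delta,\omega)\asymp\delta+\min\big\{\delta^{\gamma/(1+b)},\ \delta^\gamma\omega^{-b}\big\},
\]
where $0^{-b}=\infty$. If there is no covariate, the same formula holds with $\gamma=A$ in \eqref{exponents}. For the plain sampler, the worst-case error of the final output is at least $c$ for every $\delta>0$.
\end{theorem}

\begin{remark}
With one call per step the optimal error is of order $\delta^a$, where $a=\min\{1,\gamma/(1+b)\}$; see Table~\ref{tab}. One has $A\le2$ exactly when $S=2$ or $q=1$. It follows that $a=1$ if and only if $q\le2$ or $(q,S)=(3,2)$. Without covariates the condition is $q\le3$. When $a<1$, an error of order $\delta$ is attainable if and only if $\omega\gtrsim\delta^{(\gamma-1)/b}$. This threshold is $\delta^{4/(q+1)}$ for $S=2$, and its exponent tends to $2/q$ as $S\to\infty$.
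\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $S=2$ & $S=3$ & $S=5$ & $S\to\infty$\\
\midrule
$q=3$ & 1 & 0.937 & 0.853 & 0.800\\
$q=4$ & 0.900 & 0.808 & 0.726 & 0.667\\
$q=10$ & 0.545 & 0.445 & 0.386 & 0.333\\
\bottomrule
\end{tabular}
\caption{The optimal exponent $a$ with one call per step. For $q\ge2$ its limit is $4/(q+2)$.}
\label{tab}
\end{table}

\begin{remark}
The lower bound uses only targets with density $1+\theta\cos(\pi y_j)$, $0\le\theta\le1/2$. Their reverse transitions have smooth positive densities, so regularity of the true chain does not improve the result. The maximum over levels asks the sampler to be accurate wherever it is stopped, as any inductive chain rule does. For $S=2$, the proof shows that the final level alone gives the same order.
\end{remark}

\subsection{The jitter-and-reject sampler}

Fix $\sigma\in(0,1]$ and $k\in\{1,2,\dots,\infty\}$. At step $S$, make one call at a uniform point. At each step $s<S$, proceed as follows.
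\begin{enumerate}
\item Draw $V\sim h_{\sigma^2}(\tilde Y^s,\cdot)$; that is, add Gaussian noise to $\tilde Y^s$ and reflect it into $\I$.
\item Call $\hat K_s$ at $V$ repeatedly, and accept a draw $z$ with probability
\[
\alpha_s(V,z)=\frac{h_{t_s+\sigma^2}(V,z)}{M_s\,h_{t_s}(V,z)},\qquad
M_s=\max_{y,z\in\I}\frac{h_{t_s+\sigma^2}(y,z)}{h_{t_s}(y,z)} .
\]
If the $k$th draw is reached, accept it unconditionally. The accepted draw is $\tilde Y^{s-1}$.
\end{enumerate}
The noise keeps the query from concentrating on a small set. The rejection converts the posterior at noise level $t_s$ into the posterior at level $t_s+\sigma^2$, which is the correct one for the jittered state. It uses only the known forward kernel.

\begin{theorem}\label{thm:upper}
Suppose Condition~\ref{cond:forward} holds, and let $\bar\delta(x)=\max_s\delta_s(x)$. The jitter-and-reject sampler has overhead at most $C\sigma^2$, and overhead zero if $k=1$. For every $x$,
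\[
\max_{0\le s<S}\D\{\hat P_s(\cdot\mid x),P_s(\cdot\mid x)\}
\le C\Big[\sigma^{2k}+\min\big\{\sigma^{-q/2}\bar\delta(x),\ \bar\delta(x)+\bar\delta(x)^A\sigma^{-\nu}\big\}\Big].
\]
Here $C$ may also depend on $k$, and the term $\sigma^{2k}$ is absent when $k=\infty$.
\end{theorem}

\begin{remark}
With $k=\infty$ and a fixed $\sigma$, no knowledge of $\delta$ is needed, and
\[
\E_X\,\D^2\{\hat P_0(\cdot\mid X),P_0(\cdot\mid X)\}\le C\sigma^{-q}\sum_{s=1}^S\delta_s^2 .
\]
Taking expectations over the training sample, any stepwise excess-risk bounds pass to the final output with the rate of the hardest step. This is the conclusion sought by \citet{huang2026}, for this forward process and sampler. If a hard limit on the calls is preferred, then $k=\lceil q/2\rceil$ and $\sigma^{2k}=\delta$ give an error of order $\delta$. This follows from \eqref{average} below, because $b/(\gamma-1)\le q/2$.
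\end{remark}

\section{Conclusion and discussion}

Small stepwise energy-score risks do not make the plain reverse Markov sampler accurate. For a reflected diffusion and the samplers of Condition~\ref{cond:sampler}, we have found the order of the best guarantee that they do provide. In dimension four and higher, one call per step loses a power of the stepwise error, while a vanishing fraction of extra calls removes the loss.

Some questions remain. Our lower bounds are worst-case statements, over minimizers in Theorem~\ref{thm:example} and over transitions with given risks in Theorem~\ref{thm:sharp}. They do not assert that gradient descent finds such networks. For $S\ge3$, we do not know whether a sampler can do better at the final level by giving up accuracy at intermediate levels. It would also be useful to track the constants as $q$ and $S$ grow, and to treat Gaussian diffusions on $\mathbb R^q$.

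\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:example}}

Put $M=(2W)^H$ and $\eta=1/(32M^2)$. Along a line, each hidden layer multiplies the number of affine pieces of a network by at most $W+1$, a standard count \citep{telgarsky2016}. So for fixed $(y,\varepsilon)$ the map $x\mapsto\hat g_{(2)}(x,y,\varepsilon)$ has at most $M$ pieces. A monic quadratic has absolute value at most $\eta$ on a set of length at most $2(2\eta)^{1/2}=1/(2M)$. By Fubini's theorem,
\begin{equation}\label{off}
\mathbb P(|\tilde Y^1-X^2|>\eta)\ge1/2 .
\end{equation}

Lemma~5.1 of \citet{lu2021} states that, for all positive integers $N$ and $L$, some ReLU network $Q$ of width $3N$ with $L$ hidden layers satisfies $|Q(x)-x^2|\le N^{-L}$ on $[0,1]$. Take $N=\lfloor(W-1)/3\rfloor$ and $L=4H+3$. Since $W\ge30$, we have $N^2\ge2W$ and $N^3\ge128$, so $N^{-L}\le\eta/4$. Define
\[
\hat g_{(1)}(x,y,\varepsilon)=\Big[y-\big\{4\eta^{-1}|y-Q(x)|-1\big\}_+\Big]_+ .
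\]
This network takes values in $[0,1]$, and has width at most $3N+1\le W$ and $L+3=4H+6$ hidden layers. It equals $y$ when $y=x^2$, and it equals $0$ when $|y-x^2|>\eta$.

The first property gives $\delta_1=0$ and $\hat{\mathcal L}_1(\hat g_{(1)})=0$. Since $\hat{\mathcal L}_1\ge0$ by the triangle inequality, $\hat g_{(1)}$ is a minimizer. The second property and \eqref{off} show that $w(x)=\hat P_0(\{0\}\mid x)$ has $\int_0^1w\ge1/2$. On the line, $\D^2$ is twice the squared $L^2$ distance between distribution functions, so the error at $x$ is at least $\sqrt2\,x\,w(x)$. As $0\le w\le1$, its integral is at least $\sqrt2\int_0^{1/2}x\,dx>1/6$. \qed

\section{Two lemmas on the Energy Distance}

Write $\mathcal F$ for the Fourier transform. For laws on $\I$,
\begin{equation}\label{fourier}
\D^2(P,Q)=c_q\int|\mathcal FP(\xi)-\mathcal FQ(\xi)|^2|\xi|^{-q-1}d\xi
\end{equation}
\citep{szekely2013}. In particular, $\D(P,Q)$ is a Hilbert norm of $P-Q$. For a finite signed measure $\mu$ on $\I$, put $\|\mu\|^2=\int|\mathcal F\mu|^2(1+|\xi|^2)^{-(q+1)/2}d\xi$. Let $|\psi|_*$ be the largest supremum on $[-1,2]^q$ of the derivatives of $\psi$ of orders $0,\dots,q+1$.

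\begin{lemma}\label{lem:norm}
We have $\|\mu\|\le C\|\mu\|_{\rm TV}$ and $|\mu(\psi)|+\|\psi\mu\|\le C|\psi|_*\|\mu\|$. For laws on $\I$, $\D(P,Q)\asymp\|P-Q\|$.
\end{lemma}

\begin{proof}
The first bound holds because the weight is integrable. For the second, multiply $\psi$ by a fixed smooth cutoff that equals one on $\I$. The product lies in the Sobolev space $H^{(q+1)/2}$ and is a multiplier on it, with norms at most $C|\psi|_*$, and duality gives the claim. By \eqref{fourier}, $\|P-Q\|\le C\D(P,Q)$. The converse needs attention only for $|\xi|\le1$. There the second bound, with $\psi(y)=e^{i\xi\cdot y}-1$, gives $|\mathcal FP-\mathcal FQ|\le C|\xi|\,\|P-Q\|$, and $|\xi|^{1-q}$ is integrable near zero.
\end{proof}

Let $H_t$ be the semigroup with symmetric kernel $h_t$. On functions that are even and $2$-periodic in each coordinate, it acts by convolution with $\varphi_t$. For $t$ in a compact subset of $(0,\infty)$, the kernel $h_t$ is bounded below and has bounded derivatives of every order in $(t,y,z)$. For $t\le2$ and $y,z\in\I$,
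\begin{equation}\label{images}
h_t(y,z)\le C\varphi_t(y-z).
\end{equation}
Indeed, no reflected image of $z$ is closer to $y$ than $z$ is, and the distant images contribute a convergent Gaussian series.

Put $\kappa=q/(q+1)$ and $A_i=1+\kappa+\dots+\kappa^{i-1}$, so that $A=A_S$ and $\kappa A_i=A_{i+1}-1$. The next lemma uses the positivity of $P$ to obtain the exponent $\kappa$.

\begin{lemma}\label{lem:conc}
Let $P,Q$ be laws on $\I$ with $\D(P,Q)\le r$, and suppose $Q$ has a density bounded by $C$. For $\sigma\le1$, the density $u$ of $PH_{\sigma^2}$ satisfies $\|u\|_2\le C(1+r^\kappa\sigma^{-q/2})$. For every $P$, it satisfies $\|u\|_2\le C\sigma^{-q/2}$.
\end{lemma}

\begin{proof}
Let $\ell=\max\{\sigma,r^{2/(q+1)}\}$. By \eqref{images} and the pointwise bound $\varphi_{2\sigma^2}\le(\ell/\sigma)^q\varphi_{2\ell^2}$,
\[
\|u\|_2^2=\iint h_{2\sigma^2}\,dP\,dP\le C(\ell/\sigma)^q\iint\varphi_{2\ell^2}(y-z)\,P(dy)P(dz)=C(\ell/\sigma)^q\|\varphi_{\ell^2}*P\|_2^2 .
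\]
Since $e^{-\ell^2|\xi|^2}\le C(\ell|\xi|)^{-q-1}$, Plancherel's theorem and \eqref{fourier} give
\[
\|\varphi_{\ell^2}*P\|_2\le\|\varphi_{\ell^2}*Q\|_2+Cr\ell^{-(q+1)/2}\le C .
\]
This proves the first claim. The second follows with $Q=U$, because $\D$ is bounded.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Fix $x$ and omit it. For $1\le s<S$, the law $P_s$ has a density $p_s$ with $c\le p_s\le C$, and
\[
K_s(dz\mid y)=h_{t_s}(y,z)P_{s-1}(dz)/p_s(y),\qquad K_S(\cdot\mid y)=P_{S-1}.
\]
The smoothness and positivity of $h_t$ give $\alpha_s\ge\max(c,1-C\sigma^2)$ and $|\alpha_s(y,\cdot)|_*\le C$. The bound on the overhead follows.

\emph{The rejection map.} Suppose the calls at $y$ return draws from a law $\mu$. Write $\alpha=\alpha_s(y,\cdot)$ and $\tau=1-\mu(\alpha)$, so that $\tau\le\min(1-c,C\sigma^2)$. The accepted draw has law
\[
T_y\mu=(1-\tau^{k-1})\frac{\alpha\mu}{\mu(\alpha)}+\tau^{k-1}\mu ,
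\]
where $\tau^0=1$ and $\tau^\infty=0$. Lemma~\ref{lem:norm} gives $\D(T_y\mu,T_y\mu')\le C\D(\mu,\mu')$. For $\mu=K_s(\cdot\mid y)$, the law $\alpha\mu/\mu(\alpha)$ equals
\[
K'_s(dz\mid y)=h_{t_s+\sigma^2}(y,z)P_{s-1}(dz)/H_{\sigma^2}p_s(y).
\]
This is a posterior law, so $P_sH_{\sigma^2}K'_s=P_{s-1}$. Moreover $\mu\ge(1-\tau)K_s'(\cdot\mid y)$, and therefore
\begin{equation}\label{bias}
\|T_yK_s(\cdot\mid y)-K'_s(\cdot\mid y)\|_{\rm TV}\le2\tau^k\le C\sigma^{2k}.
\end{equation}

\emph{The error created at each step.} Let $u_s$ be the density of $\hat P_sH_{\sigma^2}$. Then $\hat P_{s-1}=\int T_y\hat K_s(\cdot\mid y)u_s(y)\,dy$. Define
\[
\bar P_{s-1}=\int T_yK_s(\cdot\mid y)u_s(y)\,dy\quad(1\le s<S),\qquad
\bar P_{S-1}=P_{S-1},\qquad r_s=\D(\hat P_s,\bar P_s).
\]
Convexity gives $r_{S-1}\le\delta_S$. For $s<S$, convexity, the Cauchy--Schwarz inequality and $p_s\ge c$ give
\[
r_{s-1}\le C\int\D\{\hat K_s(\cdot\mid y),K_s(\cdot\mid y)\}u_s(y)\,dy\le C\bar\delta\,\|u_s\|_2 .
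\]
For $s\ge1$ we have $\bar P_s\le CP_s$, so $\bar P_s$ has a bounded density. Lemma~\ref{lem:conc} now yields
\[
r_{s-1}\le C\sigma^{-q/2}\bar\delta,\qquad r_{s-1}\le C\bar\delta\,(1+r_s^\kappa\sigma^{-q/2}).
\]
Put $\zeta=\bar\delta\sigma^{-(q+1)/2}$, so that $\bar\delta^\kappa\sigma^{-q/2}=\zeta^\kappa$. Downward induction in the second inequality gives $r_s\le C\bar\delta(1+\zeta^{A_{S-s}-1})$. Hence
\begin{equation}\label{rs}
\max_sr_s\le C\min\{\sigma^{-q/2}\bar\delta,\ \bar\delta+\bar\delta^A\sigma^{-\nu}\}.
\end{equation}

\emph{Propagation.} Let $e_s=\D(\hat P_s,P_s)$. If $|f|\le1$, then $K'_sf$ is even and periodic with bounded derivatives, so $|H_{\sigma^2}K'_sf|_*\le C$. By Lemma~\ref{lem:norm},
\[
\|\hat P_sH_{\sigma^2}K_s'-P_{s-1}\|_{\rm TV}=\|(\hat P_s-P_s)H_{\sigma^2}K'_s\|_{\rm TV}\le Ce_s .
\]
Together with \eqref{bias}, this gives $e_{s-1}\le r_{s-1}+C\sigma^{2k}+Ce_s$. Since $e_{S-1}=r_{S-1}$, the theorem follows from \eqref{rs}. \qed

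\section{Proof of Theorem \ref{thm:sharp}}

\subsection{Upper bound}

The Energy Distance is bounded on $\I$, and $\min(1,w)\le w^{\gamma/A}$ for $w\ge0$. Also $\E\bar\delta(X)^2\le S\delta^2$ and $\gamma\le2$. Theorem~\ref{thm:upper} therefore gives
\begin{equation}\label{average}
\max_s\E_X\,\D\{\hat P_s(\cdot\mid X),P_s(\cdot\mid X)\}\le C\big(\sigma^{2k}+\delta+\delta^\gamma\sigma^{-2b}\big).
\end{equation}
Without covariates, \eqref{average} holds directly with $\gamma=A$. Now take the better of two choices: $k=1$ with $\sigma^2=\delta^{\gamma/(1+b)}$, or $k=\infty$ with $\sigma^2=c\,\omega$.

\subsection{An accurate sampler must query near its current state}

Fix a sampler with overhead at most $\omega$, and a covariate value $x_1$, which we omit. Its \emph{one-call version} uses the same query rules but always stops after the first draw of a step. The two can be coupled to agree with probability at least $1-S\omega$.

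For the one-call version, write $V_s$ for the query at step $s$ and $Z_{s-1}$ for the draw. Let $\mathbb Q$ be the law of the transcript up to $V_1$ when all draws are independent and uniform. Define
\[
G_\sigma=\{|V_s-Z_s|\le\sigma\text{ for all }1\le s<S\}.
\]
The next proof adapts the test-function argument of \citet{korovkin1953} for positive operators.

\begin{lemma}\label{lem:near}
Suppose that, with the exact transitions $\hat K_s=K_s$, the sampler has error at most $\epsilon>0$ at every level, for the uniform target and for the targets with densities $1+\frac12\cos(\pi y_j)$, $j\le q$. Then $\mathbb Q(G_\sigma)\ge1/2$ for $\sigma^2=C_1(\epsilon+\omega)$, where $C_1$ is a constant.
\end{lemma}

\begin{proof}
By the coupling and Lemma~\ref{lem:norm}, the one-call version has error at most $\epsilon'=\epsilon+C\omega$. Fix $j$ and put $\chi(y)=\cos(\pi y_j)$. Let $\mathbb P^0$ and $\mathbb P^1$ be the laws of its transcript, with exact transitions, for the target densities $1$ and $1+\chi/2$.

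Consider either target, a level $1\le s<S$, and $\psi\in\{\chi,\chi^2\}$. Cosines are eigenfunctions of $H_t$, and $p_s\psi$ is a cosine polynomial. So some cosine polynomial $v$ solves $H_{t_s}v=p_s\psi$. The function $f=v/p_{s-1}$ then satisfies $|f|_*\le C$ and $K_sf=\psi$. It follows that $\E\psi(V_s)=\E f(Z_{s-1})$ and $P_s(\psi)=P_{s-1}(f)$. Applying Lemma~\ref{lem:norm} at levels $s-1$ and $s$, we obtain
\begin{equation}\label{moments}
|\E^i\{\psi(V_s)-\psi(Z_s)\}|\le C\epsilon',\qquad i=0,1,\quad\psi\in\{\chi,\chi^2\}.
\end{equation}

For the second target, $p_s=1+a_s\chi$ with $c\le a_s\le1/2$. Write $\Delta_s=\chi(V_s)-\chi(Z_s)$. The query rules are the same for both targets. Hence, on the transcript up to $V_s$,
\[
\frac{d\mathbb P^1}{d\mathbb P^0}=p_{S-1}(Z_{S-1})\prod_{l=s+1}^{S-1}\frac{p_{l-1}(Z_{l-1})}{p_l(V_l)}
=p_s(Z_s)\prod_{l=s+1}^{S-1}\frac{p_l(Z_l)}{p_l(V_l)}=1+a_s\chi(Z_s)+R_s,
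\]
where $|R_s|\le C\sum_{l>s}|\Delta_l|$. Subtracting the two cases of \eqref{moments} with $\psi=\chi$ gives
\[
|\E^0\{\chi(Z_s)\Delta_s\}|\le C\epsilon'+C\,\E^0|R_s\Delta_s| .
\]
Now use the identity $\Delta_s^2=\chi(V_s)^2-\chi(Z_s)^2-2\chi(Z_s)\Delta_s$ and \eqref{moments} with $\psi=\chi^2$. They give
\[
\E^0\Delta_s^2\le C\epsilon'+C\Big(\sum_{l>s}\E^0\Delta_l^2\Big)^{1/2}(\E^0\Delta_s^2)^{1/2}.
\]
By downward induction from $s=S-1$, we get $\E^0\Delta_s^2\le C\epsilon'$ for all $s$.

For the uniform target, every exact transition has a density bounded below. Thus $\mathbb Q\le C\mathbb P^0$, and the same second-moment bound holds under $\mathbb Q$, for every coordinate $j$. With $\mathbb Q$-probability at least $3/4$, all coordinates of $Z_1,\dots,Z_{S-1}$ are at distance at least $1/(8qS)$ from $\{0,1\}$. On this event, $|\Delta_s|\ge c|(V_s-Z_s)_j|$. Markov's inequality completes the proof.
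\end{proof}

\subsection{A sampler that queries near its current state can be misled}

The construction rounds each draw to a stratified random point set, a device from discrepancy theory \citep{beck1987}.

\begin{lemma}\label{lem:attack}
There are constants $c,\omega_0>0$ with the following property. Suppose $\omega\le\omega_0$, $\sigma>0$ and $\mathbb Q(G_\sigma)\ge1/2$. Let $\rho\ge\sigma^{(q+1)/2}$ satisfy $\rho^A\sigma^{-\nu}\le1$. Then, for the uniform target, there are learned transitions with $\max_s\delta_s\le\rho$ and
\[
\D(\hat P_0,P_0)\ge c\,\rho^A\sigma^{-\nu}.
\]
\end{lemma}

\begin{proof}
\emph{Scales.} Put $\zeta=\rho\sigma^{-(q+1)/2}\ge1$ and $r_s=\rho\zeta^{A_{S-s}-1}$ for $0\le s<S$. Then
\begin{equation}\label{scales}
\rho=r_{S-1}\le\dots\le r_0=\rho^A\sigma^{-\nu}\le1,\qquad r_{s-1}=\rho\,\big(r_s\sigma^{-(q+1)/2}\big)^\kappa .
\end{equation}

\emph{Point sets.} For $1\le s<S$, let $N_s=\lceil r_s^{-2/(q+1)}\rceil\le2r_s^{-2/(q+1)}$. Divide $\I$ into $N_s^q$ congruent cubes, and choose one uniform point in each, all independently. Let $U_s$ be the empirical measure of these points. Then $U_s-U$ is a sum of $N_s^q$ independent centred terms. Each has expected squared energy norm at most $N_s^{-2q}\sqrt q/N_s$, so
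\[
\E\,\D^2(U_s,U)\le\sqrt q\,N_s^{-q-1}\le\sqrt q\,r_s^2 .
\]
Let $B_s$ be the set of points of $\I$ within distance $\sigma$ of the support of $U_s$. By \eqref{scales},
\begin{equation}\label{volume}
U(B_s)\le(2\sigma N_s)^q\le4^q\big(r_s\sigma^{-(q+1)/2}\big)^{-2\kappa}=4^q\rho^2/r_{s-1}^2 .
\end{equation}

Let $\Gamma$ be the probability of $G_\sigma$ when the one-call version receives $Z_s\sim U_s$ for $1\le s<S$. The point sets are independent, each is used once, and $\E U_s=U$. Hence $\E\Gamma=\mathbb Q(G_\sigma)\ge1/2$, and $\Gamma\ge1/4$ with probability at least $1/4$. By Markov's inequality, we can fix point sets such that
\begin{equation}\label{good}
\Gamma\ge1/4,\qquad\D^2(U_s,U)\le8S\sqrt q\,r_s^2\quad(1\le s<S).
\end{equation}

\emph{Transitions.} Choose a constant $\lambda\in(0,1]$ with $K_s(\cdot\mid y)\ge\lambda U$ for all $s$ and $y$. Put $B_S=\I$, and let $U_0$ be the point mass at the origin. For $\theta\in\{0,1\}$, define
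\begin{align*}
\hat K_s(\cdot\mid y)&=K_s(\cdot\mid y)+\lambda\,1_{B_s}(y)\,(U_{s-1}-U),\qquad2\le s\le S,\\
\hat K_1^\theta(\cdot\mid y)&=K_1(\cdot\mid y)+\theta\lambda r_0\,1_{B_1}(y)\,(U_0-U).
\end{align*}
These are Markov kernels. Every $P_s$ equals $U$, so \eqref{volume} and \eqref{good} give $\delta_s^2\le C\lambda^2\rho^2$. We decrease the constant $\lambda$ so that $\delta_s\le\rho$.

\emph{The chain reaches $B_1$.} Run the original sampler, and assume $\omega\le1/8$. For $s\ge2$, a call at a point of $B_s$ has law at least $\lambda U_{s-1}$. After the first draw of a step, the sampler stops with conditional probability at least $1/2$. On $G_\sigma$, a draw in the support of $U_s$ is followed by a query in $B_s$. Consequently
\[
\mathbb P(\text{the first query of step 1 lies in }B_1)\ge(\lambda/2)^{S-1}\Gamma\ge c_2:=(\lambda/2)^{S-1}/4 .
\]

\emph{The last step.} Couple the runs with $\theta=0$ and $\theta=1$ as follows. Each call of step~1 at a point of $B_1$ is marked with probability $\lambda r_0$. A marked call returns a fresh uniform draw if $\theta=0$, and the origin if $\theta=1$. The runs agree until the first marked call. Let $F^\theta\in[0,1]$ be the first coordinate of the final output.

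The first call is marked with probability at least $c_2\lambda r_0$. Given this event, the mean of $F^0$ is at least $1/2-\omega$ and the mean of $F^1$ is at most $\omega$, because a second call has conditional probability at most $\omega$. The expected number of later calls is at most $\omega$. So the probability that the first mark occurs at a later call is at most $\lambda r_0\omega$. Thus, for $\omega\le\omega_0:=c_2/8$,
\[
\E F^0-\E F^1\ge\lambda r_0\{c_2(1/2-2\omega)-\omega\}\ge c_2\lambda r_0/8 .
\]
By Lemma~\ref{lem:norm}, the two output laws are at Energy Distance at least $cr_0$. One of them is therefore at distance at least $cr_0/2$ from $P_0$.
\end{proof}

\subsection{Completion of the lower bound}

Let $\epsilon$ be the worst-case error of a sampler with overhead at most $\omega$. We first show that $\epsilon\ge c\delta$. Consider the target densities $1$ and $1+c'\delta\cos(\pi y_1)$. Their reverse transitions differ by at most $Cc'\delta$ in total variation. For a small constant $c'$, the exact transitions of the first target are thus admissible for both. The sampler has the same output law in the two cases, while the targets are at distance at least $c\delta$. This proves $\epsilon\ge c\delta$, which settles the case $\omega>\omega_0$ because $\gamma>1$.

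Now let $\omega\le\omega_0$ and $\sigma^2=C_1(\epsilon+\omega)$. Lemma~\ref{lem:near}, applied with $X\equiv x_1$, gives $\mathbb Q(G_\sigma)\ge1/2$. We claim that
\begin{equation}\label{key}
\epsilon\ge c\min\{1,\ \delta^\gamma\sigma^{-2b}\}.
\end{equation}
If $\sigma\ge1$, this follows from $\epsilon\ge c\delta$. Otherwise put $\rho_*=\sigma^{\nu/A}$, so that $\rho_*\ge\sigma^{(q+1)/2}$ and $\rho_*^A\sigma^{-\nu}=1$. There are three cases.
\begin{enumerate}
\item If $\delta\ge\rho_*$, Lemma~\ref{lem:attack} with $\rho=\rho_*$ gives $\epsilon\ge c$.
\item Suppose $\delta<\rho_*$ and $\gamma=A$, so that $2b=\nu$. If $\delta\ge\sigma^{(q+1)/2}$, apply Lemma~\ref{lem:attack} with $\rho=\delta$. If not, then $\delta^A\sigma^{-\nu}<\delta$, and $\epsilon\ge c\delta$ suffices.
\item Suppose $\delta<\rho_*$ and $\gamma=2<A$. Let $X=x_1$ with probability $(\delta/\rho_*)^2$, and let $X$ take some other value otherwise. At $x_1$, use the transitions of Lemma~\ref{lem:attack} with $\rho=\rho_*$. At the other value, use the exact transitions. Then $\max_s\delta_s\le\delta$, and $\epsilon\ge c(\delta/\rho_*)^2=c\,\delta^2\sigma^{-2b}$.
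\end{enumerate}
Only the third case uses a covariate, so \eqref{key} also holds without covariates, with $\gamma=A$.

If $\omega\le\epsilon$, then \eqref{key} gives $\epsilon\ge c\,\delta^{\gamma/(1+b)}$. If $\omega>\epsilon$, it gives $\epsilon\ge c\min(1,\delta^\gamma\omega^{-b})$. Together with $\epsilon\ge c\delta$, this is the required lower bound. When $S=2$, the draw $Z_1$ in Lemma~\ref{lem:near} has law exactly $P_1$, so only the error at level $0$ has been used.

Finally, the plain sampler has $V_s=Z_s$, so $\mathbb Q(G_\sigma)=1$ for every $\sigma>0$. Choosing $\sigma<1$ so small that $\rho_*\le\delta$, Lemma~\ref{lem:attack} gives $\D(\hat P_0,P_0)\ge c$. \qed

\end{document}
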